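# Recommendation Subgraphs in the Long Tail: Exact Solutions above a Percolation Threshold, Instability below It

Claude

*Autonomous unpublished manuscript*

## Abstract

A website with a few popular pages and a long tail of undiscovered ones must decide where to point its links. In the $(c,a)$-recommendation subgraph problem of Antikacioglu, Ravi and Sridhar, each of $l$ popular pages keeps at most $c$ of its candidate links. The aim is to give $a$ links to as many tail pages as possible. We ask when simple algorithms solve this problem on a random bipartite graph, for fixed $a\ge3$ and $c\ge1$.

Assume that the expected number of tail pages with at least $a$ candidates is $Dl$, where $D$ exceeds a large constant depending on $a$, $c$ and $\epsilon$. The deciding quantity is then the expected number with *more* than $a$ candidates. Its critical value is $l/(a(a+1))$.

At $1+\epsilon$ times this value or more, a linear-time algorithm finds an exact optimum with high probability. At $1-\epsilon$ times this value or less, provided $D\le l^{a/2-1-\epsilon}$, every near-optimal algorithm is unstable and low-degree polynomials fail. For bounded average degrees this gives a sharp threshold for local algorithms. They approach the optimum arbitrarily closely above it, and lose a constant fraction below it.

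## 1. Introduction

### 1.1 Discovery in the Long Tail

Antikacioglu, Ravi and Sridhar [1] modelled the choice of recommendations as subgraph selection in a bipartite graph with $l$ popular pages and $r$ undiscovered ones. They wanted to know when cheap methods are good enough and when something more sophisticated is needed.

In the Erdős–Rényi model with edge probability $p$, their near-optimality guarantees require each undiscovered page to have $lp=\Omega(\log l)$ candidate links on average. A long tail can look very different. When $r$ is much larger than $l$, a typical tail page may have no candidate at all, while the pages with $a$ candidates still far outnumber those the site can afford to cover. The algorithm must then decide which pages to cover, and that is the NP-hard part of the problem.

### 1.2 Pages with a Spare Candidate

A page with exactly $a$ candidates can be covered in only one way. A page with a spare candidate can shift its load from one popular page to another. We show that the behaviour of the problem changes when the pages with a spare candidate percolate. As $r/l\to\infty$, this happens at

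$$lp\sim\left(\frac{(a-1)!\;l}{r}\right)^{1/(a+1)}.$$

This value does not depend on $c$, and it tends to zero.

### 1.3 Our Contributions

Let $Dl$ be the expected number of tail pages with at least $a$ candidates. Let $\lambda l/(a(a+1))$ be the expected number with more than $a$. All our results assume that $a\ge3$, $c\ge1$ and $0<\epsilon<1/2$ are fixed and that $D\ge D_0(a,c,\epsilon)$.

1. **An exact algorithm.** If $\lambda\ge1+\epsilon$, a linear-time algorithm finds an optimal solution with high probability (Theorem 5). This includes sparse graphs in which no solution uses the whole link budget.

2. **A barrier at the same point.** Suppose $\lambda\le1-\epsilon$ and $D\le l^{a/2-1-\epsilon}$, and put $K=\lfloor lD^{-2/(a-2-\epsilon)}\rfloor$. Any algorithm that gets within $\epsilon K/(8a)$ pages of the optimum is unstable (Theorem 10). Normalized polynomials of degree $o(K)$ cannot get that close (Theorem 11).

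3. **A sharp threshold for local algorithms.** Suppose $r/l$ and $lp$ tend to positive constants. Local algorithms achieve every approximation ratio below one if $\lambda\ge1+\epsilon$ (Theorem 6). They do not if $\lambda\le1-\epsilon$ (Theorem 11).

4. **A reduction.** Suppose $r$ is polynomial in $l$, under the hypotheses of item 2. Any polynomial-time algorithm that uses the whole link budget then solves a sparse zero-sum problem modulo $a$ (Theorem 12).

Just below the threshold, $D$ has order $(r/l)^{1/(a+1)}$. For small $\epsilon$, items 1 and 2 therefore meet whenever $l\ll r\le l^{\binom a2-\Omega(1)}$.

## 2. Related Work

The closest work is [1], which introduced the problem and analyzed sampling, greedy and partition algorithms for it. The case $c=1$ is a matching problem with lower quotas. Arulselvan et al. [2] show that it is polynomial for quota two and APX-complete for quota three, and they solve it on graphs of bounded treewidth. Ordinary matchings are handled well by simple methods, both on sparse random graphs [3] and by local algorithms on bounded-degree graphs [4].

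If no page has a spare candidate and $c=1$, the problem is hypergraph matching. Johansson, Kahn and Vu [5] found the threshold for perfect matchings in random hypergraphs, but their proof gives no efficient algorithm. Ferber and Kwan [6] use absorbers of bounded size, which are available once there are $l^{a/2+\Omega(1)}$ hyperedges. Our algorithm works with $O(l)$ coverable pages.

The algorithm draws on absorption [7] and iterative absorption [8]. Its new ingredient is a family of absorbers of all sizes, cut from one path in a barely supercritical hypergraph. We find that path with the depth-first search argument of Krivelevich and Sudakov [9]. Its robustness to deletions is analogous to a result of Luczak and McDiarmid [10]. Solving small exceptional components separately follows Alon and Kahale [11], and we bound their size with a device of Aizenman and Lebowitz [12].

The lower bound uses the overlap gap method [13, 14], with the positive-correlation argument of Huang and Sellke [15]. The gap resembles the isolation of solutions in locked constraint satisfaction problems [16]. What carries it up to the percolation point is an invariant modulo $a$.

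## 3. Our Model

### 3.1 The Recommendation Subgraph Problem

Let $G=(L,R,E)$ be drawn from $G_{l,r,p}$, in which each of the $lr$ possible links is present independently with probability $p$. From now on we call the members of $L$ *sources* and the members of $R$ *pages*. A page is *coverable* if its degree is at least $a$, *rigid* if its degree is exactly $a$, and *flexible* if its degree exceeds $a$.

A *solution* is a subgraph $H$ in which sources have degree at most $c$ and pages have degree $0$ or $a$. We maximize the size of the set $R(H)$ of covered pages, and write OPT for the maximum. Equivalently, we minimize the *waste* $cl-a|R(H)|$.

With $\pi_j=\Pr[\mathrm{Bin}(l,p)\ge j]$, our two parameters are

$$D=\frac{r\pi_a}{l},\qquad \lambda=\frac{a(a+1)\,r\pi_{a+1}}{l}.$$

Limits are taken as $l\to\infty$, with $r$ and $p$ functions of $l$, and "whp" means with probability $1-o(1)$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. They depend only on $a,c,\epsilon$. The constant $D_0$ is chosen last, and **we assume $D\ge D_0$ throughout**. Algorithms are given $l,r,p$.

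### 3.2 Simple Algorithms

In a *local algorithm*, vertices and links receive independent random labels. Each link is kept or dropped as a function of the labelled ball of constant radius around it, and the output must always be a solution. We study these algorithms in the *bounded regime*, where $r/l$ and $lp$ have finite positive limits.

The table summarizes the two sides of the threshold.

| | $\lambda\ge1+\epsilon$ | $\lambda\le1-\epsilon$ and $D\le l^{a/2-1-\epsilon}$ |
|---|---|---|
| General $r,p$ | exact optimum in linear time | near-optimal algorithms are unstable |
| Local algorithms, bounded regime | ratio arbitrarily close to 1 | ratio bounded away from 1 |

## 4. Algorithms above the Threshold

In this section $\lambda\ge1+\epsilon$. The algorithm isolates a small set $B$ of exceptional sources and serves it optimally. It then spends all but at most $a-1$ of the links of the other sources. Since all wastes are congruent modulo $a$, the result is optimal.

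### 4.1 Chains and Peeling

A *chain* of length $t$ consists of flexible pages $v_1,\dots,v_t$ and $(a+1)$-sets $S_j\subseteq N(v_j)$. Consecutive sets share exactly one source, and other pairs are disjoint. A chain has the following property.

> For any source $u$ of a chain, all its pages can be covered using one link from each of its other sources.

To see this, choose $j$ with $u\in S_j$ and let $v_j$ omit $u$. Every other page omits the source that it shares with the next page in the direction of $v_j$. A chain therefore behaves like a single source with one link to spend, and it can spend that link at any of its $at+1$ sources.

**Lemma 1.** *There is $\alpha=\alpha(a,\epsilon)>0$ with the following property. Take at least $(1+\epsilon/2)l/(a(a+1))$ independent uniform $(a+1)$-subsets of $L$. Whp, for every $U\subseteq L$ with $|U|\le\alpha l$, depth-first search finds in linear time a chain of length at least $\alpha l$ that avoids $U$.*

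*Proof.* Use only a Poisson number of the sets, with mean $(1+\epsilon/3)l/(a(a+1))$. Whp that many are available. Each $(a+1)$-set is now present independently with a probability $\rho$ satisfying $a\binom la\rho\to1+\epsilon/3$.

Fix $U$ and delete it. The search keeps a stack of sources. The top source $u$ queries, in lexicographic order, the unqueried sets made of $u$ and $a$ undiscovered sources. After a positive answer those $a$ sources are pushed. When no query remains, $u$ is popped. If the stack is empty, an undiscovered source is pushed. With sorted adjacency lists this takes linear time.

The sets that pushed the sources now on the stack form a chain. So if the search fails, the stack never holds more than $a\alpha l+1$ sources.

Choose $\delta>0$ with $(1+\epsilon/3)(1-2\delta)^a>1+\epsilon/4$, and let $\alpha\le\epsilon\delta/(10a)$. Consider a failing search when $\lceil\delta l\rceil$ sources have been popped. At least $(1-2\delta)l$ sources are undiscovered, so at least $Q=\delta l\binom{(1-2\delta)l}{a}$ queries have been made. At most $(1+\epsilon/10)\delta l/a+O(1)$ of them were positive.

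The first $\lceil Q\rceil$ answers are independent, and the expected number of positive ones is at least $(1+\epsilon/4)\delta l/a$. By Chernoff's bound, failure has probability at most $e^{-\kappa l}$, where $\kappa$ does not depend on $\alpha$. For small $\alpha$ this survives a union bound over $U$. ∎

The next lemma is a unique-neighbour expansion argument of the kind used for expander codes [17]. Put $q=4a^2c+c+2$.

**Lemma 2.** *Let each of at most $n$ owners have $q$ random tails. A tail is a set of $a-1$ objects, which may include owners. Suppose that, for each fixed set $X$ of owners, their tails can be exposed one by one so that each meets $X$ or an earlier tail with conditional probability at most $\Lambda|X|/n$.*

*Then, for some $\gamma=\gamma(\Lambda,a,c)>0$, the following holds with probability $1-O(1/n)$. Take any $X$ with $|X|\le\gamma n$, and forbid at most two tails of each owner. In time $O(|X|)$ we can order $X$ and assign each member $c$ of its unforbidden tails, so that:*

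- *all assigned tails are pairwise disjoint;*
- *the tails assigned to $u$ avoid $u$ and its predecessors.*

*Proof.* Say that a tail *collides* if it meets $X$ or an earlier tail. The probability that some $X$ of size $x$ has at least $2x$ collisions is at most

$$\binom nx2^{qx}(\Lambda x/n)^{2x}\le(e2^q\Lambda^2x/n)^x.$$

For small $\gamma$, the sum over $1\le x\le\gamma n$ is $O(1/n)$. Assume that no such $X$ exists.

Call a tail *private* if it avoids $X$ and all other tails of members of $X$. Non-colliding tails are disjoint, so a colliding tail meets at most $a-1$ of them. Hence at most $2ax$ tails are not private. It follows that all but $x/(2ac)$ owners have at least $c+2$ private tails.

Give each of these owners $c$ private unforbidden tails and put them last in the order. Repeat on the remaining owners, whose number falls by a factor of at least $2ac$ in each round. ∎

### 4.2 The Exceptional Sources

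Let $\sigma=\min(\alpha,\epsilon)/100$. Put each source in a set $Y$, and each page in a set $A$, independently with probability $\sigma$. We condition on $Y$ and assume $0.9\sigma l\le|Y|\le2\sigma l$, which holds whp.

Randomly colour each link red, blue or both, so that the two colours form independent copies of $G_{l,r,p'}$. Here $(1-p')^2=1-p$, so $p'\ge p/2$.

Let $A'$ consist of the pages of $A$ with at least $a-1$ red neighbours in $Y$. Each such page chooses $a-1$ of these neighbours uniformly as its *tail*. A source with fewer than $q$ blue neighbours in $A'$ is a *seed*. Every other source chooses $q$ of these blue neighbours uniformly as its *anchors*.

Let $G'$ be $G$ without its non-coverable pages. For $B\subseteq L$, let $N[B]$ be the set of sources within distance two of $B$ in $G'$. An anchor of $u$ is *blocked* if its tail avoids $u$ and meets $N[B]$.

Start with $B$ equal to the set of seeds, and repeatedly add any source with at least three blocked anchors. A queue computes the final set $B$ in linear time. Join two members of $B$ when their distance in $G'$ is at most four, and call the resulting components *clusters*. The *graph of a cluster* consists of the coverable pages adjacent to it, with all their links and neighbours. Graphs of different clusters are disjoint.

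**Lemma 3.** *There is an event $\mathcal E$ of probability $1-o(1)$ on which:*

1. *the graph of each cluster has at most one cycle;*
2. *$|B|\le\sigma l$, and the coverable pages adjacent to $B$ have total degree at most $\sigma l$;*
3. *the non-seeds, with the tails of their anchors, satisfy the conclusion of Lemma 2 with $n=l$ and $\gamma=\gamma(a,c,\epsilon)$.*

*Moreover, the number $N_s$ of clusters of size $s$ satisfies $\mathrm E[N_s1_{\mathcal E}]\le le^{-s}$.*

*Proof.* Let $\Delta=rp\Pr[\mathrm{Bin}(l-1,p)\ge a-1]$ be the expected degree of a source in $G'$. It equals $D$ times the mean degree of a coverable page, so $\Delta\ge D\max(a,lp)$. In particular $D\le\Delta$ and $a+lp\le\Delta$.

*Seeds and anchors.* A page lies in $A'$ with probability at least $\sigma(\sigma/4)^{a-1}\pi_{a-1}$. So whp $|A'|\ge2\tau$, where $\tau=\kappa r\pi_{a-1}$. This $\tau$ satisfies $\tau\ge l$ and $\tau p'\ge\kappa\Delta$. Given any $\tau$ or more pages, the events that different sources have fewer than $q$ blue neighbours among them are independent. Each has probability at most $e^{-\kappa\Delta}$.

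Given $A'$ and the seeds, the anchor sets are independent uniform $q$-subsets of $A'$. Independently of them, the tails are independent uniform $(a-1)$-subsets of $Y$. When we expose the anchors of a set $X$, each repeats an earlier page with probability $O(|X|/l)$. If it does not, its tail is fresh and collides with probability $O(|X|/l)$. Lemma 2 gives part 3.

If $\Delta\ge C\log l$, then whp there are no seeds and we are done. So assume $\Delta<C\log l$, and put $s_0=\lfloor\log l/(1000\log\Delta)\rfloor$, which tends to infinity.

*Counting subgraphs.* The degree of a coverable page is stochastically dominated by $a+\mathrm{Bin}(l,p)$. Its $j$th factorial moment is therefore at most $(a+lp)^j\le\Delta^j$. For $1\le j\le l/2$, the expected number of coverable pages adjacent to $j$ given sources is thus at most $l(2\Delta^2/l)^j$. Hence a fixed connected bipartite graph with $s\le l/2$ vertices and $m$ edges has at most

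$$l^{s-m}(2\Delta^2)^m\tag{1}$$

copies in $G'$ in expectation.

There are at most $4^s$ bipartite trees on $s$ vertices, and at most $s^4$ ways to add two edges to one. By (1), whp every connected subgraph of $G'$ on at most $48s_0$ vertices has at most one cycle. Assume this.

*Clusters are small.* Add the members of $B$ one at a time, seeds first. When a non-seed $u$ is added, three blocked anchors give three paths in $G'$ from $u$ to earlier members of $B$. These paths have length two or four and begin with different links. Call their far ends the *witnesses* of $u$.

Call $S\subseteq B$ *closed* if it is connected under the distance-four relation and contains the witnesses of its non-seeds. At every stage, each cluster is closed.

Let $S$ be closed, with $s=|S|\le3s_0$. Its witness paths, together with $s-1$ connecting paths, form a connected graph on at most $16s$ vertices. This graph has at most one cycle, so it has at least as many leaves as vertices of degree three or more. Its leaves lie in $S$, and the non-seeds of $S$ have degree at least three. So at least half of $S$ consists of seeds.

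To count such sets, choose a tree on at most $16s$ vertices, the set $S$ inside it, and $\lceil s/2\rceil$ seeds of $S$. On the event $|A'|\ge2\tau$, at least $\tau$ pages of $A'$ lie outside the tree, and each chosen seed has fewer than $q$ blue neighbours among them. This last condition concerns only pages outside the tree, so it is independent of the presence of the tree. By (1), the expected number of closed sets of size $s$, on the events assumed so far, is at most

$$l(C\Delta^2)^{16s}e^{-\kappa\Delta s/2}\le le^{-\kappa\Delta s/4}.\tag{2}$$

Since $\Delta/\log\Delta$ is large, whp no closed set has size in $[s_0,3s_0]$.

Suppose that adding $u$ creates the first cluster of size at least $s_0$. Take $u$ and the at most three earlier clusters that contain its witnesses. If necessary, add the other clusters joined to $u$, one at a time, until the size reaches $s_0$. This gives a closed set with size in $[s_0,3s_0]$, a contradiction. So all clusters are smaller than $s_0$, and (2) gives the bound on $N_s$.

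*Parts 1 and 2.* The graph of a cluster contains a tree on at most $4s_0$ vertices that includes the cluster. Every other vertex of this graph is within distance two of the tree. Two cycles in the graph would therefore give two cycles in a connected subgraph on at most $4s_0+8$ vertices. This proves part 1.

At least half of $B$ consists of seeds, so whp $|B|\le l/\Delta^4$. Fix a set of at most this size, and let $Z$ be the total degree of the coverable pages adjacent to it. The degree $d$ of a coverable page satisfies $\mathrm E[de^{d/\Delta}]\le\Delta\,\mathrm E[e^{2d/\Delta}]\le e^4\Delta$. A page of degree $d$ is adjacent to the set with probability at most $d/\Delta^4$. By independence of the pages,

$$\mathrm E[e^{Z/\Delta}]\le\exp(Dl\,\Delta^{-4}e^4\Delta)\le\exp(e^4l/\Delta^2).$$

Thus $\Pr[Z>\sigma l]\le e^{-\sigma l/(2\Delta)}$. A union bound over at most $(e\Delta^4)^{l/\Delta^4}$ sets proves part 2. ∎

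### 4.3 The Chain Algorithm

Put $b=2^{a+1}$ and $n_i=l/(2b)^i$. Let $J$ be the largest integer with $n_J\ge\log l$.

**Batches.** Independently assign each page outside $A$ to a batch. For $0\le i\le J$, the batches $P_i$ and $Q_i$ each have probability $\sigma2^{-i}$. The remaining pages form the batch $F$.

Each flexible page of $F$ chooses $a+1$ of its neighbours uniformly. Whp there are enough such pages for Lemma 1. From $P_i$ and $Q_i$ we remove the pages that are not coverable or are adjacent to $B$. Each remaining page chooses a uniform ordered *list* of $a$ distinct neighbours.

**Levels.** By Lemma 3, $|Y\cup N[B]|\le4\sigma l$. So Lemma 1 gives a chain in $F$ of length at least $\alpha l$ that avoids this set. Put $\alpha_1=\alpha/(20a)$. For each $1\le i\le J$, cut out $\lceil\alpha_1n_i\rceil$ chains of length $b^i$, dropping one page between pieces to make them disjoint. This uses at most $4\alpha_1l$ pages. Below we use only that the pieces are disjoint, avoid $Y\cup N[B]$, and satisfy

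$$\alpha_1n_i\le\#\{\text{chains of length }b^i\}\le n_i.\tag{3}$$

The *units of level $i$* are the chains of length $b^i$ if $i\ge1$, and the sources outside $B$ if $i=0$. A set of units of one level *spans* a page if the list of that page lies in $a$ different units of the set.

**Exits.** Keep all chains of level $J$, and proceed through $i=J-1,\dots,0$. A page of $Q_i$ is an *exit* of a level-$i$ unit if its first entry lies in that unit and its other entries lie in distinct kept chains of level $i+1$. These $a-1$ chains form the tail of the exit. A unit with fewer than $q$ exits is *poor*. Poor chains are discarded, and all other chains are kept.

Each source of a kept chain reserves one link for that chain. The *supply* of a source is its number of unspent, unreserved links. A kept chain starts with supply one. It spends this supply by giving the reserved link of one of its sources to an outside page. A unit with positive supply is *live*.

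> **Algorithm 1: The chain algorithm**
>
> 1. Compute $B$. Among solutions that cover only pages adjacent to $B$, find one, $H_0$, with the most links at $B$. Start from $H_0$.
> 2. Build the levels and discard the poor chains.
> 3. Apply Lemma 2 to the poor sources, forbidding blocked anchors. In the resulting order, each poor source spends its remaining supply on its assigned anchors. An anchor is covered by its owner and its tail.
> 4. For $i=0,\dots,J$:
>    - (a) Scan $P_i$. Whenever live level-$i$ units span a page, cover it using its list.
>    - (b) If $i<J$, apply Lemma 2 to the live level-$i$ units. Each spends its remaining supply on its assigned exits.
> 5. Cover the pages of each kept chain with its reserved links. Omit the source at which the chain spent its supply, or any source if it spent none.

If a step cannot be carried out, the algorithm returns the empty solution. By Lemma 3, Step 1 is a dynamic program on graphs with at most one cycle, with a constant number of states per vertex. The total time is $O(l+r+|E|)$.

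**Lemma 4.** *For a sufficiently small $\gamma=\gamma(a,c,\epsilon)$, whp the following hold for all $0\le i<J$.*

1. *At most $\gamma n_i$ units of level $i$ are poor.*
2. *The other units of level $i$, with the tails of their first $q$ exits, satisfy the conclusion of Lemma 2 with $n=n_i$.*
3. *Every set of at least $\gamma n_i$ units of level $i$ spans more than $cn_i$ pages of $P_i$.*
4. *Every set of $a$ chains of level $J$ spans a page of $P_J$.*

*Proof.* Reveal the pages of $A$ and all the random choices attached to them. Then compute $B$, revealing the neighbourhood of any other page only when it is adjacent to a source that enters $B$. The unrevealed pages have independent $p$-random neighbourhoods in $L\setminus B$.

Next reveal which pages are coverable, the batches, and the pages of $F$. This determines the chains, while the lists remain independent uniform tuples from $L\setminus B$. Whp at least $Dl/2$ coverable pages lie outside $A$ and are not adjacent to $B$. The batches were chosen independently of this, so whp every $P_i$ and $Q_i$ has at least $\kappa2^{-i}Dl$ pages.

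We prove part 1 by downward induction, taking $\gamma\le\alpha_1/2$. Level $i+1$ has at least $\alpha_1n_{i+1}/2$ kept chains, and they contain at least $\kappa2^{-i}l$ sources. A fixed set of $\lceil\gamma n_i\rceil$ level-$i$ units contains at least $\gamma2^{-i}l$ sources. Its number of exits is therefore binomial with mean at least

$$\kappa\,2^{-i}Dl\cdot2^{-ai}\ge\kappa Dn_i.$$

This number is below $q\lceil\gamma n_i\rceil$ with probability at most $e^{-\kappa Dn_i/8}$. A union bound over at most $2^{n_i}$ sets proves part 1. The same calculation for $P_i$ proves part 3.

For part 2, condition on which pages are exits of which units. The tails are then independent. Each contains a given chain with probability $O(1/n_i)$, where the constant depends only on $a$ and $\alpha_1$. No tail contains an owner, because the levels differ. So Lemma 2 applies with a $\Lambda$ that does not depend on $\gamma$. The failure probabilities in parts 1–3 sum to $O(\sum_i1/n_i)=o(1)$.

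For part 4, the number of pages spanned by $a$ given chains is binomial with mean at least

$$\kappa2^{-J}Dl\,(b^J/l)^a=\kappa D2^Jn_J^{1-a}\ge l^{1/(a+2)-o(1)}.$$

There are only $O(\log^al)$ choices of the chains. ∎

**Theorem 5.** *If $D\ge D_0$ and $\lambda\ge1+\epsilon$, then whp Algorithm 1 returns an optimal $(c,a)$-recommendation subgraph, in time $O(l+r+|E|)$.*

*Proof.* Assume the conclusions of Lemmas 1, 3 and 4, with a common $\gamma$. Different steps use different batches. No page used after Step 1 is adjacent to $B$: such pages were removed from $P_i$ and $Q_i$, while chain pages and assigned anchors are coverable and have neighbours outside $N[B]$. So no page is covered twice.

In Step 3 there are at most $\gamma l$ poor sources. They lie outside $B$, so each has $q$ anchors, of which at most two are blocked. An assigned tail avoids its owner and is not blocked, so it lies in $Y\setminus N[B]$. Its members are therefore in no chain and have no link in $H_0$. By Lemma 2, they have spent nothing earlier in Step 3. So the step is feasible, and no poor source is live after it.

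After Step 4(a) at a level $i<J$, every page of $P_i$ spanned by live units has been covered. The total supply of the level was at most $cn_i$. By Lemma 4(3), fewer than $\gamma n_i$ units are live. None of them is poor, and the chains of level $i+1$ have spent nothing. So Step 4(b) is feasible and exhausts level $i$.

By Lemma 4(4), at most $a-1$ chains of level $J$ remain live. Step 5 uses every remaining reserved link, except one in each of these chains. The waste outside $B$ is thus at most $a-1$.

Let $w$ be the number of links that $H_0$ leaves unspent at $B$. Any solution, restricted to the pages adjacent to $B$, is a competitor in Step 1. So every solution has waste at least $w$, while ours has waste at most $w+a-1$. All wastes are congruent to $cl$ modulo $a$, so ours is the minimum. ∎

### 4.4 The Local Chain Algorithm

Stopping after a constant number of levels gives a local algorithm.

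**Theorem 6.** *In the bounded regime, suppose $D\ge D_0$ and $\lambda\ge1+\epsilon$. For every $\delta>0$, some local algorithm covers at least $\mathrm E[\mathrm{OPT}]-\delta l$ pages in expectation, for all large $l$.*

*Proof.* Take $J$ to be a constant with $n_J\le\delta l/2$. Replace the long chain by a maximal family of disjoint chains of length $b^J$ in $F$ that avoid $Y\cup N[B]$. By Lemma 1, this family contains more than $\alpha l/2$ sources, since otherwise it could be extended.

Give each chain of the family level $i\in\{1,\dots,J\}$ with probability $2^{-i}$, and discard it otherwise. Cut a chain of level $i$ into $\lfloor(b^J+1)/(b^i+1)\rfloor$ pieces of length $b^i$. This number lies between $b^{J-i}/4$ and $b^{J-i}$, so (3) holds whp.

Build the maximal family, and perform Step 4(a), in parallel rounds as in Luby's algorithm [18]. In each round, every admissible candidate draws a fresh priority. It is accepted if it beats all conflicting candidates. All other ties are broken by labels.

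The preceding proofs apply, except for Lemma 4(4). Whp the waste therefore exceeds the minimum by at most $n_J$.

It remains to show that, for every $\eta>0$, each stage can be reproduced in constant radius at all but $\eta l$ vertices in expectation. Such approximations compose. Indeed, ball sizes have bounded second moments, so by Cauchy–Schwarz a fixed-radius neighbourhood of $\eta l$ vertices has expected size $O(\sqrt\eta\,l)$. Three kinds of stage are not already local.

- *Step 1.* A cluster of size at most $s$ is found by $s$ parallel rounds of the rule defining $B$, and can then be solved locally. By Lemma 3, larger clusters contain $O(se^{-s}l)+o(l)$ sources in expectation.
- *Parallel selection.* Decisions are never revoked. A candidate with at most $k$ conflicts survives $j$ rounds with probability at most $(1-1/(k+1))^j$. Candidates have bounded diameter, so the fraction of vertices in candidates with more than $k$ conflicts tends to zero as $k$ grows.
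- *Peeling.* Each round in Lemma 2 is local, and at most $(2ac)^{-j}l$ owners survive $j$ rounds. In Step 3, an owner influences other owners only through its tails, and those owners were removed in earlier rounds. An owner removed in round $j+1$ thus influences at most $(ac)^j$ owners in total. Stopping after $j$ rounds affects $O(2^{-j}l)$ owners.

Finally, drop all links of any page that has the wrong degree or uses an overloaded source. This is a local operation that guarantees feasibility, and it acts only near errors. For small enough errors, the additional loss is less than $\delta l/2$. ∎

## 5. Barriers below the Threshold

Throughout this section we assume

$$\lambda\le1-\epsilon,\qquad D_0\le D\le l^{a/2-1-\epsilon}.\tag{4}$$

Put $\beta=(a-2-\epsilon)/2$ and $K=\lfloor lD^{-1/\beta}\rfloor$. Then $K\ge l^{\Omega(1)}$, and we can make $K/l$ as small as we like by increasing $D_0$. Call a solution *good* if its waste is at most $\epsilon K/4$.

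### 5.1 A Gap between Solutions

We first check that near-optimal solutions are good. A family of sets is *$\rho$-small* if there is a family $\mathcal G$ with $\sum_{S\in\mathcal G}\rho^{|S|}\le1/2$ such that every member contains some $S\in\mathcal G$. We use the following case of a theorem of Pham [19, Theorem 1.4].

> There is an absolute constant $C$ with the following property. Let a family of $k$-subsets of a finite set not be $\rho$-small, and let $s\ge1$ be an integer. With probability at least $1/2$, a random subset of density $Cs\rho$ contains at least $(1-2^{-s})k$ elements of some member.

**Lemma 7.** *Whp every solution covering at least $\mathrm{OPT}-\epsilon K/(8a)$ pages is good.*

*Proof.* A uniform partition of $a\lfloor l/a\rfloor$ fixed sources into $a$-sets contains any $j$ given sets with probability at most $(Cl^{1-a})^j$. The family of these partitions is therefore not $Cl^{1-a}$-small.

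Take $s=\lceil\log_2(32cl/(\epsilon K))\rceil=O(\log D)$. By Pham's theorem and Poissonization, $m=Csl$ independent uniform $a$-sets contain, with probability at least $1/3$, a matching that misses at most $\epsilon K/(32c)+a$ sources.

Split the coverable pages into $c$ equal groups, and let each page choose $a$ neighbours uniformly. Whp each group has at least $Dl/(2c)\ge m$ pages.

If $D\ge\log l$, a group contains an unbounded number of independent samples of size $m$, and whp one of them succeeds. If $D<\log l$, then $K=l^{1-o(1)}$. In that case McDiarmid's inequality shows that the matching number of one sample is whp within $l^{2/3}$ of its mean.

In both cases, whp each group has a matching that misses at most $\epsilon K/(8c)$ sources. The union of these matchings is a solution with waste at most $\epsilon K/8$. ∎

Join two sources if they share a flexible page, and call the resulting components *blocks*. In the next two lemmas, $G^*$ is drawn from $G_{l,r^*,p}$ with $r^*\le(1+\epsilon/4)r$.

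**Lemma 8.** *In $G^*$, the blocks meeting a fixed set of $j$ sources contain $s$ or more sources with probability at most $e^{j-\kappa s}$.*

*Proof.* Let $p_k=\Pr[\mathrm{Bin}(l,p)=k]$. The ratio $p_{k+1}/p_k$ decreases in $k$. At $k=a$ it is at most $\pi_{a+1}/(\pi_a-\pi_{a+1})\le1/D$.

Explore the blocks one source at a time, revealing the pages adjacent to that source and their neighbourhoods. The numbers of newly reached sources are dominated by independent copies of a variable $\xi$ with

$$\log\mathrm E[e^{t\xi}]\le\frac{r^*}{l}\sum_{k>a}kp_k(e^{t(k-1)}-1)\le\frac{(1+\epsilon/4)\lambda}{a(a+1)}\sum_{k>a}\frac{k(e^{t(k-1)}-1)}{D^{k-a-1}}.$$

For a small constant $t\in(0,1)$ and large $D_0$, this is at most $(1-\epsilon/2)t$. Reaching $s$ sources requires $\xi_1+\dots+\xi_s\ge s-j$. By Markov's inequality, this has probability at most $e^{tj-\epsilon ts/2}$. ∎

**Lemma 9.** *With probability at least $1-e^{-\kappa K}$, there are no two good solutions of $G^*$ for which the number of rigid pages covered by exactly one of them lies in $[K,2K]$.*

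*Proof.* Let $H,H'$ be good, and let $X$ be the set of rigid pages covered by exactly one of them. All neighbours of a flexible page lie in one block, so flexible pages contribute a multiple of $a$ links to each block. A rigid page covered by both solutions uses the same links in both.

Suppose a block receives exactly one link from $X$. Then its numbers of links in $H$ and $H'$ differ modulo $a$, so one of the two solutions wastes a link there. Hence at most $\epsilon K/2$ blocks receive exactly one link from $X$. If $x=|X|\ge K$, the $ax$ links of $X$ therefore meet at most $(a/2+\epsilon/4)x$ blocks.

We show that no set of $x\in[K,2K]$ rigid pages meets so few blocks. Reveal the flexible pages, and which pages are rigid. Put $y=K/l$. With probability at least $1-e^{-\kappa K}$, there are at most $2Dl$ rigid pages, and any $2aK$ blocks contain at most $CK\log(1/y)$ sources. The second statement follows from Lemma 8 and a union bound.

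The neighbourhoods of the rigid pages are independent uniform $a$-sets. Expose the links of $x$ given rigid pages one at a time. Each lands in a block already met with conditional probability at most $\phi=Cy\log(1/y)$, and at least $(a/2-\epsilon/4)x$ of them must do so. Since $D\le y^{-\beta}$, the expected number of offending sets of size $x$ is at most

$$\left(\frac{2eD}{y}\,2^a\phi^{a/2-\epsilon/4}\right)^x\le\left(Cy^{\epsilon/4}\log^a(1/y)\right)^x\le e^{-x}.$$

Summing over $x$ finishes the proof. ∎

### 5.2 Local and Low-Degree Algorithms

Let $G^\theta$ be obtained from $G$ by resampling the neighbourhood of each page independently with probability $\theta$. This touches only $O(\theta l)$ covered pages in expectation. The next theorem puts no restriction on running time.

**Theorem 10.** *Assume (4), and let $1\le\theta l\le K/(8c)$. Let $\mathcal A$ be any map from graphs to solutions, using the same random seed on both inputs if it is randomized. For large $l$,*

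$$\Pr\Big[\mathcal A(G),\ \mathcal A(G^\theta)\text{ are good and }\big|R(\mathcal A(G))\,\triangle\,R(\mathcal A(G^\theta))\big|\le K/2\Big]\le e^{-\kappa\theta l}.$$

*Proof.* Fix the seed, and let $g$ be the probability in the statement. Let $T$ be the least even integer with $\theta lT\ge8aK$, so that $\theta lT\le9aK$. Resample repeatedly to obtain a stationary reversible Markov chain $G_0,\dots,G_T$. Let $\mathcal B$ be the event that every consecutive pair satisfies the event in the statement.

Multiply the transition kernel by the indicator of that pair event. The event is symmetric, so the resulting operator $M$ is self-adjoint. The spectral theorem and Jensen's inequality give

$$\Pr[\mathcal B]=\langle1,M^T1\rangle\ge\langle1,M1\rangle^T=g^T.$$

Regard all versions of all pages as distinct pages of one graph $G^*$. Given the resampling times, $G^*$ is distributed as $G_{l,r^*,p}$, and each $H_t=\mathcal A(G_t)$ is a solution of it. Let $X_t$ be the set of rigid pages of $G^*$ covered by $H_t$. Outside an event of probability $e^{-\kappa K}$, all of the following hold.

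- We have $r^*\le(1+\epsilon/4)r$, because $\theta T\le9aK/l$ is small. The conclusion of Lemma 9 holds.
- At each step, at most $K/4$ currently covered pages are resampled. Their conditional mean is at most $K/(8a)$, and there are $O(K)$ steps.
- $G_0$ has at most $l/(4a)$ flexible pages. So if $H_0$ is good, then $|X_0|\ge l/(2a)$.
- If $|X_0|\ge l/(2a)$, at least $K$ members of $X_0$ are resampled at some step. Each is resampled independently with probability at least $\theta T/2\ge4aK/l$.

Suppose these hold together with $\mathcal B$. Then $|X_t\triangle X_{t+1}|\le K/2+2(K/4)=K$ for every $t$, while $|X_0\triangle X_T|\ge K$. So $|X_0\triangle X_t|\in[K,2K]$ for some $t$, contradicting Lemma 9. Hence $g^T\le e^{-\kappa K}$, and the theorem follows from $K/T\ge\theta l/(9a)$. ∎

Once the set of covered pages is known, the links can be recovered by a flow computation. So we ask a polynomial only to approximate that set.

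**Theorem 11.** *Assume (4).*

1. *In the bounded regime, every local algorithm whp covers fewer than $\mathrm{OPT}-\epsilon K/(8a)$ pages. Here $K=\Theta(l)$ does not depend on the radius.*
2. *Let $f:\{0,1\}^{L\times R}\to\mathbb R^R$ be a polynomial of degree $o(K)$ with $\mathrm E\|f(G)\|^2=O(l)$. Whp, $\|f(G)-1_{R(H)}\|^2>K/32$ for every solution $H$ covering at least $\mathrm{OPT}-\epsilon K/(8a)$ pages.*

*Proof.* By Lemma 7 it suffices to consider good solutions. The resampling operator is positive semidefinite. So an event of probability $s$ holds for both $G$ and $G^\theta$ with probability at least $s^2$. By Jensen's inequality, this remains true with a shared seed.

For part 1, take $\theta l=\log l$. In expectation, only $O(\log l)$ pages see a change within the radius of the algorithm. So whp the two outputs differ on at most $K/2$ pages. If the output is good with probability $s$, Theorem 10 gives $s^2=o(1)$.

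For part 2, let $k=o(K)$ be a bound on the degree with $k\ge1$, and take $\theta l=\sqrt{K/k}$. Each monomial involves at most $k$ pages, so the Efron–Stein decomposition over pages gives

$$\mathrm E\|f(G)-f(G^\theta)\|^2\le2\theta k\,\mathrm E\|f(G)\|^2=o(K).$$

Let $\mathcal A(G)$ be a good solution $H$ with $\|f(G)-1_{R(H)}\|^2\le K/32$ if one exists, and the empty solution otherwise. Let $s$ be the probability that one exists. Whp $\|f(G)-f(G^\theta)\|^2\le K/8$. If this holds and both outputs are good, they differ on at most $(2\sqrt{K/32}+\sqrt{K/8})^2=K/2$ pages. Since $\theta l\to\infty$, Theorem 10 again gives $s^2=o(1)$. ∎

### 5.3 General Polynomial-Time Algorithms

The invariant in Lemma 9 also gives a reduction. In the *sparse zero-sum problem*, the input consists of $m$ vectors $e_{i_1}+\dots+e_{i_a}\in\mathbb Z_a^l$ with independent uniform indices. The task is to find a nonempty subset that sums to zero, using each vector at most once.

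**Theorem 12.** *Assume (4) and $r\le l^{O(1)}$. Suppose a polynomial-time algorithm finds a solution of waste zero with probability at least a constant $\delta>0$. Then a polynomial-time algorithm finds a nonempty zero-sum set of at most $cl$ vectors among $m=O(Dl\log^al)$, with probability at least $\delta^a-o(1)$.*

*Proof.* Sample the flexible pages once. Whp there are fewer than $l/a$ of them. By Lemma 8, whp their blocks $I_1,\dots,I_N$ have size at most $W=\lceil C\log l\rceil$. Put $I_i=\emptyset$ for $N<i\le l$.

We convert an input vector into an $a$-set as follows. For each of its $a$ indices $i$, choose $j\in\{1,\dots,W\}$ uniformly and take the $j$th source of $I_i$. Reject the vector if one of these sources does not exist or two of them coincide. Each index produces each source with probability $1/(lW)$. So a vector is accepted with probability $(1-o(1))W^{-a}$, and accepted vectors give independent uniform $a$-sets.

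Complete the flexible pages to a sample of $G_{l,r,p}$ in $a$ conditionally independent ways, using fresh converted vectors for the rigid pages. Whp $O(DlW^a)$ vectors suffice. Run the algorithm on each completion. By Jensen's inequality, all $a$ runs succeed with probability at least $\delta^a-o(1)$.

In a solution of waste zero, block $I_i$ has $c|I_i|$ links, and flexible pages account for a multiple of $a$ of them. So the vectors of the covered rigid pages sum to $(c|I_i|)_{i\le l}$ modulo $a$. This set of vectors is nonempty and has size at most $cl/a$. The $a$ runs give disjoint sets with the same sum, so their union sums to zero. ∎

If $a$ divides $l$ and $D\ge C\log l$, the optimal waste is zero whp, by [5] applied to $c$ groups of pages. In that range, an exact polynomial-time algorithm at any $\lambda\le1-\epsilon$ would solve the zero-sum problem with at most $l^{a/2-\epsilon+o(1)}$ vectors.

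We know of no polynomial-time algorithm for that task. For comparison, the algorithm of [20] for dense vectors modulo 3 uses on the order of $l^2$ vectors. Hardness of the sparse version is not a standard assumption, and we offer Theorem 12 only as evidence.

## 6. Summary and Future Work

When coverable pages are plentiful, the recommendation subgraph problem on a random graph changes character once $l/(a(a+1))$ pages have a spare candidate. Above this point, chains of such pages move unspent links to where they can be used, and an exact optimum is found in linear time. Below it, within the range (4), such pages form small blocks whose loads they cannot change modulo $a$. Local algorithms and low-degree polynomials then fail.

Several questions remain. Our constant $D_0$ is large, and the results do not cover catalogs in which $r$ is close to $cl/a$. We have not proved hardness for all polynomial-time algorithms, and it would be valuable to derive it from a standard assumption. It would also be interesting to determine the behaviour inside the critical window $\lambda=1+o(1)$, and to find the corresponding threshold for the hierarchical and weighted models proposed in [1].
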